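# The Optimal Convergence Exponent of Weighted MMD Estimators for Multivariate Gaussian Time-Stepping Simulators

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted estimators of the maximum mean discrepancy (MMD) save simulations in likelihood-free inference, but the saving fades as the number $s$ of random inputs grows. With $m$ runs and $\beta$ derivatives, smoothness alone yields the rate $m^{-1/2-\beta/s}$. We study simulators that advance a $d$-dimensional Markov state through $T$ non-degenerate, conditionally Gaussian steps whose coefficients have $\beta$ bounded derivatives, so that $s=dT$. For fixed $T$, $d\ge2$ and a sufficiently smooth translation-invariant kernel, we determine the exact minimax exponent over all weighted estimators whose inputs and weights are drawn independently of the simulator. The optimal root-mean-square error is $m^{-1/2-\beta/s_\star+o(1)}$, where
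$$
s_\star=2\beta\left[\prod_{j=0}^{T-1}\Big(1+\frac{d}{2\beta+j(2\beta+d-2)}\Big)-1\right].
$$
This effective dimension is sublinear in $T$ for $\beta\ge2$, and tends to $d(1+\frac12+\dots+\frac1T)$ as $\beta\to\infty$. An explicit random lattice with positive weights attains the exponent. With independent inputs, no such weighting improves on the exponent $1/2+\beta/s$. The results concern exponents, and their constants depend on $T$.

## 1 Introduction

Simulators in ecology, epidemiology, finance and engineering often update a small state many times, drawing fresh noise at each update. When the state is only partly recorded, the likelihood is an intractable integral over trajectories. Parameters are then commonly fitted by comparing simulated and observed data. The MMD (Gretton et al., 2012) is used for this comparison in approximate Bayesian computation (Park et al., 2016) and minimum distance estimation (Briol et al., 2019). The cost of these methods is driven by the number $m$ of runs needed to estimate it.

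Equal weights on independent runs give an error of order $m^{-1/2}$. Niu et al. (2023) improved this rate by choosing the simulator's random inputs through quasi-Monte Carlo. Bharti et al. (2023) improved it further with their optimally-weighted (OW) estimator. An attraction of both methods is that inputs and weights are computed without looking inside the simulator, so they can be reused for every parameter value.

Both guarantees need a number of derivatives proportional to the number $s$ of inputs. This is a serious obstacle for time-stepping models. The Lotka–Volterra benchmark of Bharti et al. has $s=600$, and there optimal weights on independent inputs reduce the squared error only from $2.13\times10^{-3}$ to $2.04\times10^{-3}$. The authors suggest seeking parameterisations with fewer inputs. This raises the question of whether $s$ is the right measure of difficulty at all.

In this paper, we answer that question for smooth simulators with a fixed number $T$ of non-degenerate, conditionally Gaussian steps. We consider sufficiently smooth translation-invariant kernels, and inputs and weights that do not depend on the simulator.

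- An explicit estimator attains $m^{-1/2-\beta/s_\star+\epsilon}$ for any $\epsilon>0$ (Theorem 1).
- For state dimension $d\ge2$, no estimator of this kind has a better exponent (Theorem 2).
- With independent inputs, the exponent is at most $1/2+\beta/s$, whatever the weights (Theorem 3). This covers the OW estimator with any choice of its auxiliary kernel.

In particular, the number of derivatives needed to reach exponent one falls from order $dT$ to order $d\log T$. For general smooth steps with smoothing transitions, we also give a deterministic estimator whose effective dimension is $d\lceil\log_2(T+1)\rceil$ (Theorem 4).

Section 2 sets up the problem and Section 3 constructs the estimator. Section 4 states the guarantees, Section 5 evaluates the exponent, and Section 6 lists open questions. The theorems are proved in the supplementary materials.

## 2 Background

We write $|\cdot|$ for the Euclidean norm and $\langle x\rangle=1+|x|$. A vector $u\in\mathbb R^s$, with $s=dT$, is split into blocks $u_1,\dots,u_T\in\mathbb R^d$.

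**Time-stepping simulators.** A simulator-based model $\mathbb P_\theta$ is the law of $G_\theta(u)$, where $u$ is drawn from a base measure $\mathbb U$. Our bounds are uniform over classes of generators, so we omit $\theta$. We take $\mathbb U=\mathcal N(0,I_s)$, with density $\rho$, and consider
$$
x_0=0,\qquad x_t=a_t(x_{t-1})+\sigma_t(x_{t-1})u_t,\qquad G(u)=\big(g_1(x_1),\dots,g_T(x_T)\big). \tag{1}
$$
Here $x_t\in\mathbb R^d$ and $g_t:\mathbb R^d\to\mathbb R^{p_t}$, with $p_t\ge0$ and $p_T\ge1$. The output may therefore be a whole time series or only a terminal observation. Nonlinear autoregressions and Euler–Maruyama schemes have this form.

**Maximum mean discrepancy.** Let $k(y,y')=\int e^{\mathrm i\tau\cdot(y-y')}\Lambda(\mathrm d\tau)$ be a kernel on the output space, where $\Lambda$ is a finite symmetric measure and $\tau=(\tau_1,\dots,\tau_T)$. The MMD is the distance between mean embeddings in the reproducing kernel Hilbert space $\mathcal H_k$. For finite signed measures it satisfies
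$$
\mathrm{MMD}_k^2(\mathbb P,\mathbb P')=\int\Big|\int e^{\mathrm i\tau\cdot y}(\mathbb P-\mathbb P')(\mathrm dy)\Big|^2\Lambda(\mathrm d\tau). \tag{2}
$$

**Sample complexity of weighted estimators.** An *$m$-point rule* $R$ is a random collection of at most $m$ inputs $u^i\in\mathbb R^s$ and weights $w_i\in\mathbb R$, whose joint law does not depend on $G$. It approximates the law $\mathbb P$ of $G(u)$ by $\mathbb P^{m,w}=\sum_iw_i\delta_{G(u^i)}$. We define its error by
$$
\mathcal E(R,G)^2=\mathbb E\sup_{\mathbb Q}\big|\mathrm{MMD}_k(\mathbb P,\mathbb Q)-\mathrm{MMD}_k(\mathbb P^{m,w},\mathbb Q)\big|^2=\mathbb E\,\mathrm{MMD}_k^2(\mathbb P,\mathbb P^{m,w}).
$$
The second equality follows from the triangle inequality and the choice $\mathbb Q=\mathbb P$. The V-statistic, randomised quasi-Monte Carlo, sparse grids and the OW estimator are all rules. They remain rules after any fixed reparameterisation of the inputs.

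Niu et al. (2023) obtain the rate $m^{-1+\epsilon}$ for uniform inputs, assuming a mixed derivative of order $s$. Bharti et al. (2023) obtain $m^{-1/2-\nu_c/s}$ on a bounded base space. Their generator must have more than $s/2$ derivatives, and $\nu_c$ is limited by its smoothness. For unstructured $C^\beta$ integrands on a cube, the optimal randomised rate is $m^{-1/2-\beta/s}$ (Bakhvalov, 1959). An improvement must therefore use the structure of (1).

## 3 Graded Lattice Estimators

The error of a lattice rule is determined by the Fourier transform of the integrand on the dual lattice. We will place the short dual vectors in directions where every simulator of the form (1) has a small Fourier transform.

To find these directions, take $\sigma_t=I$ and note that
$$
e^{\mathrm i\xi_{t+1}\cdot x_{t+1}}=e^{\mathrm i\xi_{t+1}\cdot u_{t+1}}\,e^{\mathrm i\xi_{t+1}\cdot a_{t+1}(x_t)}.
$$
The last factor oscillates in $x_t$, and hence in $u_t$, mainly at frequencies of order $|\xi_{t+1}|$ or less. A much higher frequency $\xi_t$ can come only from the fine-scale part of $a_{t+1}$, which is small. Read $\xi$ backwards in time, starting from $\xi_{T+1}=0$. If it jumps upwards $r$ times to a size of roughly $\omega$, we expect an amplitude of about $\omega^{-\gamma_r}$, where
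$$
\gamma_r=\beta+(r-1)(\beta-1).
$$
Lemma 2 makes this precise. To force many jumps, we use a real version of the distance property of Reed–Solomon codes (Reed and Solomon, 1960).

**Lemma 1.** *There is $c_0\in(0,1]$, depending only on $T$, with the following property. If $y=(P(1),\dots,P(T))$ for an $\mathbb R^d$-valued polynomial $P$ of degree at most $j<T$, then $|y_t|<c_0|y|$ for at most $j$ values of $t$.*

*Proof.* By Lagrange interpolation, $|y|\le C\max_{t\in I}|y_t|$ for every set $I$ of $j+1$ times, with $C\ge1$ depending only on $T$. Take $c_0=1/C$. ∎

**Scales.** Let $s_\star$ be as in the abstract, and put
$$
\alpha=\frac12+\frac{\beta}{s_\star},\qquad b_r=2\gamma_r+dr,\qquad \pi_r=\prod_{j=r+1}^T\Big(1-\frac d{b_j}\Big).
$$
For $M\ge1$ and $1\le r\le T$, define $\lambda_r=M^{2\alpha\pi_r/b_r}$. Then
$$
\lambda_1\ge\dots\ge\lambda_T\ge1,\qquad \prod_{j=1}^T\lambda_j^d=M,\qquad \lambda_r^{b_r}\prod_{j>r}\lambda_j^d=M^{2\alpha}\quad(1\le r\le T). \tag{3}
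$$
Indeed, the ordering follows from $b_r-d\ge b_{r-1}$. Both products telescope because $d\pi_j/b_j=\pi_j-\pi_{j-1}$. Finally, $b_r-d=2\beta+(r-1)(2\beta+d-2)$ gives $\pi_0^{-1}=1+s_\star/(2\beta)$, so that $2\alpha(1-\pi_0)=1$.

**The estimator.** Fix $0<\epsilon'<1/(sT+1)$, and set $K=m^{\epsilon'}$ and $M=m^{1-(sT+1)\epsilon'}$. Define $s\times s$ matrices $A$ and $D$ by
$$
(Az)_t=\sum_{j=1}^T\lambda_j\,t^{T-j}z_j,\qquad (Dy)_t=K^{T-t}y_t .
$$
Let $Z$ be an $s\times s$ matrix with independent entries, uniform on $[-c_0/(4s),c_0/(4s)]$. Let $\delta$ be independent of $Z$ and uniform on $[0,1]^s$. With $B=D(I+Z)A$, the *graded lattice rule* has inputs and weights
$$
\{u^i\}=\big\{u\in2\pi B^{-\top}(\mathbb Z^s+\delta):|u|\le K\big\},\qquad w_i=\frac{(2\pi)^s\rho(u^i)}{|\det B|}. \tag{4}
$$
The matrix $A$ gives each short dual vector many blocks of comparable size. The matrix $D$ turns these blocks into jumps, and $Z$ averages over nearby frequencies. For the finitely many small $m$ excluded in the proof, we use a single input with weight one.

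**Related methods.** Randomly shifted and dilated lattices were analysed by Krieg and Novak (2017) and Ullrich (2017), and we follow their use of Parseval's identity. Their lattices are designed for mixed smoothness, which for $C^\beta$ functions again yields $m^{-1/2-\beta/s}$. Extra regularity of nonlinear expressions in particular frequency directions is a classical theme of microlocal analysis (Bony, 1981). Smoothing by the noise also underlies preintegration (Griewank et al., 2018; Bayer et al., 2023).

For stochastic differential equations, cubature on Wiener space (Lyons and Victoir, 2004) exploits small time steps. Variance-based effective dimensions go back to Caflisch et al. (1997), and were recently bounded for Euler schemes in arXiv:2612.17466. Ouyang et al. (2026) give lattice error bounds for constant diffusion that are uniform in the discretisation. Our question is different: we fix $T$, allow steps of order one, and seek the exact exponent under finite smoothness.

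Array and sequential quasi-Monte Carlo (L'Ecuyer et al., 2008; Gerber and Chopin, 2015) inspect intermediate states. They are therefore not rules in our sense.

## 4 Theoretical Guarantees

**Sample complexity.** Fix integers $d,T,\beta\ge1$ and a constant $L\ge1$.

**Assumption 1.** *The generator has the form (1). The maps $a_t,\sigma_t,g_t$ have continuous partial derivatives of orders $1,\dots,\beta$, bounded in norm by $L$. The operator norms of $\sigma_t(x)$ and $\sigma_t(x)^{-1}$ are at most $L$ for all $x$.*

We write $\mathcal G$ for this class, and $\mathcal G_0$ for the subclass with $\sigma_t=I$ for all $t$ and $g_t=0$ for $t<T$. The maps $a_t$ and $g_t$ may be unbounded, and no relation between $\beta$ and $s$ is required.

**Assumption 2.** *With $W(\tau)=\prod_t\langle\tau_t\rangle^\beta$, the kernel satisfies $\int W^2\,\mathrm d\Lambda<\infty$ and $\Lambda(\tau_T\ne0)>0$.*

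This holds for squared-exponential and inverse multiquadric kernels. It also holds for products, over the observation times, of Matérn kernels of order $\nu>\beta$.

**Theorem 1.** *Under Assumption 2, for every $\epsilon>0$, the rule (4) with $\epsilon'$ small enough is an $m$-point rule with positive weights, and*
$$
\sup_{G\in\mathcal G}\mathcal E(R,G)\le C\,m^{-\frac12-\frac{\beta}{s_\star}+\epsilon},
$$
*where $C$ does not depend on $m$.*

**Optimality.** The exponent cannot be improved, even for additive noise and a terminal observation.

**Theorem 2.** *Let $d\ge2$. Under Assumption 2, for every $\epsilon>0$ there is $c>0$ such that, for all $m$, every $m$-point rule satisfies*
$$
\sup_{G\in\mathcal G_0}\mathcal E(R,G)\ge c\,m^{-\frac12-\frac{\beta}{s_\star}-\epsilon}.
$$
*For $d\ge3$ this also holds with $\epsilon=0$.*

The weights may have any sign and size. Together, the two theorems give, for $d\ge2$,
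$$
\inf_R\sup_{G\in\mathcal G}\mathcal E(R,G)=m^{-\frac12-\frac\beta{s_\star}+o(1)}.
$$
Hence a rule needs $m=n^{s_\star/(2\beta+s_\star)+o(1)}$ runs to match the sampling error $n^{-1/2}$ of $n$ observations uniformly over $\mathcal G$, and this many suffice.

The next result shows that the gain cannot be obtained through the weights alone.

**Theorem 3.** *Let $d\ge1$. Under Assumption 2, for every $\epsilon>0$ and all large $m$, every rule whose $m$ inputs are independent draws from $\mathbb U$ satisfies*
$$
\sup_{G\in\mathcal G_0}\mathcal E(R,G)\ge m^{-\frac12-\frac\beta s-\epsilon}.
$$

We have $s_\star<s$ whenever $\beta,T\ge2$ (see Section 5). In all those cases, the OW estimator on independent inputs is suboptimal by a power of $m$.

**General steps.** The logarithmic dependence on $T$ does not require the noise to enter affinely. Write $\|\psi\|_\beta$ for the largest supremum norm of $\psi$ and its partial derivatives up to order $\beta$.

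**Assumption 3.** *The update in (1) is replaced by $x_t=F_t(x_{t-1},u_t)$. The maps $F_t,g_t$ have continuous partial derivatives of orders $1,\dots,\beta$, bounded by $L$. For every bounded continuous $\psi$, the function $x\mapsto\mathbb E\,\psi(F_t(x,u_t))$ is $C^\beta$, with $\|\cdot\|_\beta$-norm at most $L\|\psi\|_\infty$.*

**Theorem 4.** *Under Assumption 2, for every $m\ge2$ there is a deterministic $m$-point rule such that, simultaneously for all generators satisfying Assumption 3,*
$$
\mathrm{MMD}_k(\mathbb P,\mathbb P^{m,w})\le C(\log m)^C\,m^{-\beta/(d\lceil\log_2(T+1)\rceil)},
$$
*where $C$ does not depend on $m$.*

If Assumption 3 holds with the same $L$ for all $\theta$, this controls the whole minimum distance objective at once. The rule has signed weights, and we do not claim that its exponent is optimal.

**Computational cost.** The weights in (4) are explicit, so there is no $m\times m$ system to solve. For fixed $s$, the inputs can be listed in $O(m)$ operations. However, our bound on their number contains the overhead $K^{sT}$, and the constants grow quickly with $T$. We make no claim about performance at practical budgets for long simulations.

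## 5 Numerical Values of the Exponent

Replacing $2\beta+d-2$ by $d$ in the definition of $s_\star$ makes the product telescope, and gives exactly $dT$. Thus $s_\star=s$ if $\beta=1$ or $T=1$, and $s_\star<s$ otherwise. Writing $H_T=\sum_{j\le T}1/j$, the product also gives
$$
s_\star\asymp T^{d/(2\beta+d-2)}\quad(T\to\infty),\qquad s_\star\to dH_T\quad(\beta\to\infty).
$$

*Table 1. Values of $s_\star$ for $d=2$.*

| $T$ | $s$ | $\beta=2$ | $\beta=4$ | $\beta=10$ | $\beta\to\infty$ |
|---|---|---|---|---|---|
| 2 | 4 | 3.5 | 3.25 | 3.1 | 3 |
| 10 | 20 | 10.8 | 7.9 | 6.6 | 5.9 |
| 300 | 600 | 74 | 29 | 17.2 | 12.6 |

For $d\ge2$ we have $s_\star\le2\beta(e^{dH_T/(2\beta)}-1)$. Hence $\alpha\ge1$ as soon as $\beta\ge dH_T/(2\log2)$, whereas the exponent $1/2+\beta/s$ reaches one only at $\beta=dT/2$.

In the last row, ten derivatives give $\alpha\approx1.08$, compared with $1/2+\beta/s\approx0.52$. This row has the dimensions of the Lotka–Volterra benchmark, although a quadratic drift must be cut off to satisfy Assumption 1.

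## 6 Conclusion

For smooth Markov simulators with non-degenerate, conditionally Gaussian steps and $d\ge2$, the best exponent available to simulator-independent weighted estimators is governed by $s_\star$. This can be far smaller than the number of random inputs. Reaching it requires designed inputs whenever $\beta,T\ge2$.

Several questions remain. Theorem 1 covers $d=1$, but we have not determined the optimal exponent there. The lower bound uses steps far from the identity, so the subclass of Euler schemes may admit a better exponent. It also does not cover estimators that adapt to the simulator's outputs. Finally, it would be valuable to attain the exponent with constants small enough for practical use.

---

# Supplementary Materials

## A Proofs of the Theoretical Results

We use $\hat h(\xi)=\int h(u)e^{-\mathrm i\xi\cdot u}\mathrm du$, and write $\nabla^j$ for the array of derivatives of order $j$. Constants $c,C$ may depend on the dimensions, on $\beta,L,k$, and on auxiliary exponents such as $\epsilon'$, $N$ and $q$. They never depend on $m,M,K,G$ or a frequency. For fixed $\tau$, put $\phi_t(x)=e^{\mathrm i\tau_t\cdot g_t(x)}$ and $\phi_0=1$.

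### A.1 Directional decay of the Fourier transform

**Lemma 2.** *Let $G\in\mathcal G$, $f=e^{\mathrm i\tau\cdot G}$, $K\ge1$, and let $N\ge1$ be an integer. Let $y\in\mathbb R^s$ have $\omega=|y|\ge1$, and suppose $|y_t|\ge c_0\omega$ for all $t$ in a set $S$ of $r\ge1$ times. If $\mathcal B$ is the closed ball of radius $c_0\omega/4$ about $y$, then*
$$
\Big(\int_{\mathcal B}|\widehat{\rho f}(Dy')|^2\,\mathrm dy'\Big)^{1/2}\le C\,W(\tau)\,\omega^{-\beta}\big(\omega^{1-\beta}+K^{-N}\big)^{r-1}.
$$

*Proof.* We filter $f$ to the relevant frequencies, and bound the result by a backward recursion that gains a factor at each time in $S$.

**Step 1: filters.** Put $\mu_t=K^{T-t}\omega$ and $t_*=\max S$. Fix functions in $C_c^\infty(\mathbb R^d)$ as follows:

- $\chi_0$ equals one on $\{|\zeta|\le2\}$ and is supported in $\{|\zeta|\le3\}$.
- $\chi_1$ equals one on $\{c_0/2\le|\zeta|\le2\}$ and is supported in $\{c_0/4\le|\zeta|\le3\}$.
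- $\tilde\chi_0$ equals one on $\{|\zeta|\le3L\}$.
- $\tilde\chi_1$ equals one on $\{c_0/(4L)\le|\zeta|\le3L\}$ and vanishes near zero.

For $t\le t_*$, define $\kappa_t$ and $\tilde\kappa_t$ by their Fourier transforms $\chi_j(\cdot/\mu_t)$ and $\tilde\chi_j(\cdot/\mu_t)$, where $j=1$ if $t\in S$ and $j=0$ otherwise. Since $\mu_t\ge1$, their absolute moments of each order are uniformly bounded. For $t\in S$, all moments of $\tilde\kappa_t$ vanish, so Taylor's theorem gives, for bounded $\Psi\in C^j$,
$$
\|\tilde\kappa_t*\Psi\|_\infty\le C\mu_t^{-j}\|\nabla^j\Psi\|_\infty. \tag{5}
$$
Let $f_1$ be the result of convolving $f$ with $\kappa_t$ in block $t$, for every $t\le t_*$.

**Step 2: the recursion.** Fix $u$, and write $F_t(x,v)=a_t(x)+\sigma_t(x)v$. Let $\psi_{t_*}(x)=\prod_{t\ge t_*}\phi_t(x_t)$, where the trajectory starts from $x_{t_*}=x$ and uses the inputs $u_t$ for $t>t_*$. For $t=t_*,\dots,1$, define
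$$
\psi_{t-1}(x)=\phi_{t-1}(x)\int\kappa_t(v)\,\psi_t\big(F_t(x,u_t-v)\big)\,\mathrm dv. \tag{6}
$$
By Fubini's theorem, $f_1(u)=\psi_0(0)$.

For fixed $x$, the integral in (6) is a value of the convolution of $\psi_t$ with a kernel whose Fourier transform is $\hat\kappa_t(\sigma_t(x)^\top\zeta)$. By the bounds on $\sigma_t$ and $\sigma_t^{-1}$, the Fourier transform of $\tilde\kappa_t$ equals one on the support of this function. We may therefore replace $\psi_t$ in (6) by $\tilde\psi_t=\tilde\kappa_t*\psi_t$. In particular,
$$
|f_1(u)|\le C\|\tilde\psi_1\|_\infty,\qquad\|\tilde\psi_{t-1}\|_\infty\le C\|\tilde\psi_t\|_\infty\quad(2\le t\le t_*). \tag{7}
$$
The chain rule and (5) with $j=\beta$ give the starting bound
$$
\|\tilde\psi_{t_*}\|_\infty\le C\langle u\rangle^C\omega^{-\beta}\prod_{t\ge t_*}\langle\tau_t\rangle^\beta. \tag{8}
$$

**Step 3: the gain at a jump.** We claim that if $t\le t_*$ and $t-1\in S$, then
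$$
\|\tilde\psi_{t-1}\|_\infty\le C\langle u\rangle^N\langle\tau_{t-1}\rangle^\beta\big(\omega^{1-\beta}+K^{-N}\big)\|\tilde\psi_t\|_\infty. \tag{9}
$$
Fix $v$, and abbreviate $\mu=\mu_t$, $\phi=\phi_{t-1}$, $F=F_t(\cdot,u_t-v)$ and $\ell=\langle u\rangle\langle v\rangle$. The derivatives of $F$ of orders $1,\dots,\beta$ are bounded by $C\ell$.

Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\beta$. Let $F^\mu$ and $\phi^\mu$ be the convolutions of $F$ and $\phi$ with this kernel at scale $1/\mu$. For $1\le j\le N$,
$$
\|F-F^\mu\|_\infty\le C\ell\mu^{-\beta},\qquad\|\nabla^jF^\mu\|_\infty\le C\ell\mu^{j-1},
$$
$$
\|\phi-\phi^\mu\|_\infty\le C\langle\tau_{t-1}\rangle^\beta\mu^{-\beta},\qquad\|\nabla^j\phi^\mu\|_\infty\le C\mu^j .
$$
Since $\tilde\psi_t$ has spectrum in a ball of radius $C\mu$, Bernstein's inequality gives $\|\nabla^j\tilde\psi_t\|_\infty\le C\mu^j\|\tilde\psi_t\|_\infty$.

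Set $\Psi=\phi\cdot(\tilde\psi_t\circ F)$ and $\Psi^\mu=\phi^\mu\cdot(\tilde\psi_t\circ F^\mu)$. The mean value theorem and the chain rule yield
$$
\|\Psi-\Psi^\mu\|_\infty\le C\ell\langle\tau_{t-1}\rangle^\beta\mu^{1-\beta}\|\tilde\psi_t\|_\infty,\qquad\|\nabla^N\Psi^\mu\|_\infty\le C(\ell\mu)^N\|\tilde\psi_t\|_\infty .
$$
Apply (5) at time $t-1$, where $\mu_{t-1}=K\mu$, using $j=0$ for $\Psi-\Psi^\mu$ and $j=N$ for $\Psi^\mu$. This gives
$$
\|\tilde\kappa_{t-1}*\Psi\|_\infty\le C\ell^N\langle\tau_{t-1}\rangle^\beta(\mu^{1-\beta}+K^{-N})\|\tilde\psi_t\|_\infty .
$$
Integrating against $|\kappa_t(v)|$ and using $\mu\ge\omega$ proves (9).

Combining (7), (8) and (9), we obtain
$$
|f_1(u)|\le C\langle u\rangle^CW(\tau)\,\omega^{-\beta}(\omega^{1-\beta}+K^{-N})^{r-1}.
$$
By Plancherel's theorem and $\det D\ge1$, the bound of the lemma holds with $f_1$ in place of $f$.

**Step 4: the remainder.** Let $\chi(\xi)=\prod_{t\le t_*}\hat\kappa_t(\xi_t)$. Fourier inversion for $\rho$ gives
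$$
\widehat{\rho(f-f_1)}(\xi)=\int f(u)e^{-\mathrm i\xi\cdot u}h_\xi(u)\,\mathrm du,\qquad\text{where }\ \hat h_\xi(\zeta)=\hat\rho(\zeta)\big(1-\chi(\xi-\zeta)\big).
$$
We have $\chi(Dy')=1$ whenever $|y'-y|\le c_0\omega/2$, and $\|D^{-1}\|\le1$. So for $\xi\in D\mathcal B$, the function $\hat h_\xi$ vanishes on $\{|\zeta|\le c_0\omega/4\}$.

The derivatives of $\chi$ of each order are uniformly bounded, and $\hat\rho$ is Gaussian. Every Schwartz seminorm of $\hat h_\xi$, and hence $\|h_\xi\|_{L^1}$, is therefore $O(\omega^{-\beta T-s})$. Since $|f|=1$ and $\mathcal B$ has volume $C\omega^s$, the remainder contributes at most $C\omega^{-\beta T}\le C\omega^{-\gamma_r}$. ∎

### A.2 Proof of Theorem 1

We take $m$ large, so that $K$ and $\lambda_T$ exceed any fixed constant. Since the Vandermonde matrix is invertible, $|Az|\asymp\max_j\lambda_j|z_j|$. We also have $\|Z\|\le c_0/4$.

**Number of inputs.** If $|u|\le K$, block $j$ of $B^\top u$ has norm at most $C\lambda_jK^T$. By (3), the rule has at most $CK^{sT}M=Cm^{1-\epsilon'}\le m$ inputs.

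**Truncation.** The cells of the lattice $2\pi B^{-\top}\mathbb Z^s$ have diameter at most $C/\lambda_T\le1$. Comparing the sum with an integral, the total weight of the points omitted in (4) is at most $Ce^{-K^2/4}$. This is smaller than every power of $1/m$, so it suffices to analyse the sum over the whole shifted lattice.

**Variance.** Fix $\tau$, and let $h=\rho e^{\mathrm i\tau\cdot G}$. The full weighted sum is
$$
\Sigma(\delta)=(2\pi)^s|\det B|^{-1}\sum_{z\in\mathbb Z^s}h\big(2\pi B^{-\top}(z+\delta)\big).
$$
It is a continuous periodic function of $\delta$, with Fourier coefficients $\hat h(Bz)$. By Parseval's identity,
$$
\mathbb E\,\Big|\Sigma(\delta)-\int h\Big|^2=\sum_{z\ne0}\mathbb E\,|\hat h(Bz)|^2. \tag{10}
$$

Fix $z\ne0$, and let $r$ be the first index with $z_r\ne0$. Then $y=Az$ lists the values of a polynomial of degree $T-r$, and $\omega=|y|\ge c\lambda_r\ge1$. By Lemma 1, at least $r$ blocks satisfy $|y_t|\ge c_0\omega$.

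The vector $(I+Z)y$ lies in the ball $\mathcal B$ of Lemma 2. Its $s$ coordinates are independent, and each has density at most $C/\omega$. Lemma 2 therefore gives
$$
\mathbb E|\hat h(Bz)|^2\le CW(\tau)^2\,\omega^{-s}\big(\omega^{-2\gamma_r}+K^{-2N}\omega^{-2\beta}\big).
$$

For given $r$ and $\omega\ge c\lambda_r$, at most $C\prod_{j\ge r}(\omega/\lambda_j)^d$ such vectors $z$ have $|Az|\le2\omega$. Summing over dyadic $\omega\ge c\lambda_r$ and then over $r$, we bound (10) by
$$
CW(\tau)^2\sum_{r=1}^T\Big(\lambda_r^{-2\gamma_r-dr}\prod_{j>r}\lambda_j^{-d}+K^{-2N}\Big)\le CW(\tau)^2M^{-2\alpha}.
$$
The last step uses (3) and the choice $N\ge\alpha/\epsilon'$.

Integrating against $\Lambda$ and using (2) gives $\mathcal E(R,G)\le CM^{-\alpha}$. It remains to choose $\epsilon'$ with $\alpha(sT+1)\epsilon'\le\epsilon$. ∎

### A.3 Extracting a single frequency

Fix a rule $R$, and let $\mathcal E=\sup_{G\in\mathcal G_0}\mathcal E(R,G)$, which we may assume finite. For bounded $f:\mathbb R^s\to\mathbb C$, define
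$$
\|f\|_R^2=\mathbb E\Big|\sum_iw_if(u^i)-\int f\,\mathrm d\mathbb U\Big|^2 .
$$
The reproducing property gives $\|\varphi\circ G\|_R\le\mathcal E\|\varphi\|_{\mathcal H_k}$ for all $G\in\mathcal G_0$ and $\varphi\in\mathcal H_k$. Taking $G=0$ gives $\|1\|_R\le C\mathcal E$.

For $\xi$ with all blocks non-zero, put
$$
J(\xi)=\{t<T:|\xi_t|>|\xi_{t+1}|\},\qquad Q(\xi)=\langle\xi\rangle^\beta\prod_{t\in J(\xi)}\frac{\langle\xi\rangle^\beta}{|\xi_{t+1}|}.
$$

**Lemma 3.** *For such $\xi$, the function $e_\xi(u)=e^{\mathrm i\xi\cdot u}$ satisfies $\|e_\xi\|_R\le C\mathcal E\,Q(\xi)$.*

*Proof.* For any $\Phi\in C^1(\mathbb R)$, a shift of the integration variable gives
$$
\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm i\vartheta}\Phi\big(\varepsilon\sin(x+\vartheta)\big)\mathrm d\vartheta=c_\Phi(\varepsilon)e^{\mathrm ix},\qquad c_\Phi(\varepsilon)=\frac{\varepsilon\Phi'(0)}{2\mathrm i}+o(\varepsilon). \tag{11}
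$$
By Assumption 2, $k$ is continuously differentiable and is non-constant along some unit direction $\mathbf e$ in the last output block. Hence some translate $\varphi=k(\cdot,y_0)$ is such that $\Phi(z)=\varphi(0,\dots,0,z\mathbf e)$ has $\Phi'(0)\ne0$.

Let $\varepsilon=c\langle\xi\rangle^{-\beta}$ with $c$ small. Given phases $\vartheta_t$ for $t\in J(\xi)\cup\{T\}$, define $a_1=0$, $g_T(x)=\varepsilon\sin(\xi_T\cdot x+\vartheta_T)\,\mathbf e$, and
$$
a_{t+1}(x)=\begin{cases}(\xi_t\cdot x)\,\xi_{t+1}/|\xi_{t+1}|^2,&t\notin J(\xi),\\[2pt]\varepsilon\sin(\xi_t\cdot x+\vartheta_t)\,\xi_{t+1}/|\xi_{t+1}|,&t\in J(\xi).\end{cases}
$$
All partial derivatives of orders $1,\dots,\beta$ are bounded by one. These maps therefore define a generator $G_\vartheta\in\mathcal G_0$.

Multiply $\varphi\circ G_\vartheta$ by $\prod_te^{-\mathrm i\vartheta_t}$, and average over the phases in decreasing order of $t$. By (11), the average over $\vartheta_T$ produces $c_\Phi(\varepsilon)e^{\mathrm i\xi_T\cdot x_T}$. At each earlier time, write
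$$
e^{\mathrm i\xi_{t+1}\cdot x_{t+1}}=e^{\mathrm i\xi_{t+1}\cdot u_{t+1}}e^{\mathrm i\xi_{t+1}\cdot a_{t+1}(x_t)}.
$$
If $t\notin J(\xi)$, the last factor equals $e^{\mathrm i\xi_t\cdot x_t}$. If $t\in J(\xi)$, note that $x_t$ does not depend on $\vartheta_t$, and apply (11) to $z\mapsto e^{\mathrm iz}$ with amplitude $\varepsilon|\xi_{t+1}|\le c$. The average is $e^{\mathrm i\xi_t\cdot x_t}$ times a constant of modulus at least $\varepsilon|\xi_{t+1}|/4$.

Since $x_1=u_1$, the full average is $e_\xi$ times a constant of modulus at least $c/Q(\xi)$. Minkowski's integral inequality completes the proof. ∎

### A.4 Proof of Theorem 2

We find $2m$ frequencies whose differences have few jumps, and then show that no $m$-point rule integrates all the differences accurately. The final rank argument is of a familiar type; see Alon (2009) and, for related quadrature bounds, Vybíral (2020).

**Random frequencies.** Let $M=C_2m$, with $C_2\ge1$ chosen below, and take the scales (3). For $\eta\in\mathbb R^s$, define
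$$
y_t(\eta)=\sum_{j=1}^Tt^{j-1}\eta_j,\qquad\xi_t(\eta)=(2/c_0)^t\,y_t(\eta).
$$
These are fixed invertible linear maps. Draw $\eta^1,\dots,\eta^{2m}$ independently and uniformly from $\prod_j[-\lambda_j,\lambda_j]^d$, and put $\xi^a=\xi(\eta^a)$.

For $a\ne b$, the difference $\eta=\eta^a-\eta^b$ has density at most $1/M$ and satisfies $|\eta_j|\le2\sqrt d\,\lambda_j$. Almost surely, all blocks of $\xi(\eta)$ are non-zero. We claim that for $0<q\le2$ with $q<d$,
$$
\mathbb E\,Q(\xi(\eta))^q\le CM^{2\alpha-1}. \tag{12}
$$

**Counting jumps.** Set $\lambda_{T+1}=0$. For a large constant $C_1$, the regions
$$
\mathcal R_r=\{C_1\lambda_{r+1}<|\eta|\le C_1\lambda_r\},\qquad1\le r\le T,
$$
cover all possible non-zero differences. On $\mathcal R_r$, split $y=y(\eta)$ as $y'+y''$, where $y'$ collects the terms with $j\le r$. If $C_1$ is large enough, then $|y''|\le C\lambda_{r+1}\le c_0|y|/4$.

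The vector $y'$ comes from a polynomial of degree at most $r-1$. By Lemma 1, all but at most $r-1$ blocks satisfy
$$
|y_t|\ge c_0|y'|-|y''|\ge c_0|y|/2 .
$$
If $t\in J(\xi(\eta))$, then $|y_{t+1}|<c_0|y_t|/2\le c_0|y|/2$. Hence $|J(\xi(\eta))|\le r-1$. On $\mathcal R_r$ we thus have
$$
Q(\xi(\eta))^q\le C\sum_{|I|\le r-1}\lambda_r^{q\beta}\prod_{t\in I}\frac{\lambda_r^{q\beta}}{|y_t|^q},
$$
where $I$ ranges over subsets of $\{1,\dots,T\}$.

**Integration.** Fix $I$, and enlarge it to a set $I'$ of $r$ times. Hold $\eta_{r+1},\dots,\eta_T$ fixed. The affine map $(\eta_1,\dots,\eta_r)\mapsto(y_t)_{t\in I'}$ has a non-zero Vandermonde Jacobian, and $|y_t|\le C\lambda_r$ on $\mathcal R_r$.

Because $q<d$, the integral of $|y_t|^{-q}$ over a ball of radius $C\lambda_r$ is at most $C\lambda_r^{d-q}$. The contribution of $\mathcal R_r$ to the expectation is therefore at most
$$
\frac CM\,\lambda_r^{q\gamma_r+dr}\prod_{j>r}\lambda_j^d\le CM^{2\alpha-1},
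$$
by (3). This proves (12).

**Fixing the frequencies.** The density bound also gives $\mathbb E\,e^{-|\xi^a-\xi^b|^2}\le C/M$. Choose $C_2$ so that the sum of these expectations over $a\ne b$ is at most $m/12$. By Markov's inequality, there is a realisation with both
$$
\sum_{a\ne b}e^{-|\xi^a-\xi^b|^2}\le\frac m4,\qquad\sum_{a\ne b}Q(\xi^a-\xi^b)^q\le Cm^{2\alpha+1}. \tag{13}
$$
We fix such a realisation.

**The rank bound.** Define $2m\times2m$ matrices by
$$
\Gamma_{ab}=\sum_iw_ie^{\mathrm i(\xi^a-\xi^b)\cdot u^i},\qquad\Gamma^0_{ab}=\int e_{\xi^a-\xi^b}\,\mathrm d\mathbb U=e^{-|\xi^a-\xi^b|^2/2}.
$$
The matrix $\Gamma$ has rank at most $m$, so its kernel has dimension at least $m$. Hence $\|\Gamma-I\|_F\ge\sqrt m$ in the Frobenius norm. By (13), $\|\Gamma^0-I\|_F\le\sqrt m/2$. Thus $\|\Gamma-\Gamma^0\|_F^2\ge m/4$ for every realisation of the rule.

Take expectations, and apply Lemma 3, (13) and $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^q}$. This gives
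$$
\frac m4\le\sum_{a,b}\|e_{\xi^a-\xi^b}\|_R^2\le C\mathcal E^2\big(m+m^{2(2\alpha+1)/q}\big).
$$
Therefore $\mathcal E\ge c\,m^{1/2-(2\alpha+1)/q}$. For $d\ge3$, take $q=2$. For $d=2$, take $q<2$ sufficiently close to $2$. ∎

### A.5 Proof of Theorem 3

We keep the notation of Section A.3, and may assume $\mathcal E\le m^{-1/2}$. Let $Y$ have a smooth density with compact support in the open cone $\{0<|\xi_1|<\dots<|\xi_T|\}$. Its characteristic function $\Phi_Y$ decays faster than every power. Define
$$
V(\lambda)=\mathbb E_Y\Big|\sum_iw_ie^{\mathrm i\lambda Y\cdot u^i}\Big|^2=\sum_{i,j}w_iw_j\Phi_Y\big(\lambda(u^i-u^j)\big).
$$
On the cone, $J(\xi)$ is empty. Lemma 3 therefore gives, for $\lambda\ge1$,
$$
\mathbb E\,V(\lambda)\le C\lambda^{2\beta}\mathcal E^2+2e^{-c\lambda^2}. \tag{14}
$$

Fix $\epsilon'>0$ and an integer $n_0>1/\epsilon'$. Join two inputs when their distance is at most $m^{-(1+\epsilon')/s}$, and call the connected components clusters. With probability tending to one, the following all hold:

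- All pairwise distances exceed $m^{-3/s}$. By a union bound, this fails with probability $O(1/m)$.
- Every cluster has at most $n_0$ points. By a union bound, this fails with probability $O(m^{1-\epsilon'n_0})$.
- $\sum_iw_i\ge1/2$. By Chebyshev's inequality, this fails with probability $O(\mathcal E^2)$.

We work on this event. The first property and the decay of $\Phi_Y$ give $V(m^{4/s})\ge|w|^2/2$ for large $m$.

For a cluster $\mathcal C$, put $S_{\mathcal C}(\xi)=\sum_{i\in\mathcal C}w_ie^{\mathrm i\xi\cdot u^i}$. We use the elementary device behind the power sum method of Turán (1984). The polynomial $\prod_{i\in\mathcal C}(1-ze^{-\mathrm i\xi\cdot u^i})$ vanishes at each $z=e^{\mathrm i\xi\cdot u^i}$ with $i\in\mathcal C$. Its constant term is one, and the moduli of its coefficients sum to at most $2^{n_0}$. Summing its values at these points against the weights gives
$$
|S_{\mathcal C}(0)|^2\le4^{n_0}\sum_{l=1}^{n_0}|S_{\mathcal C}(l\xi)|^2 .
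$$

Take $\xi=\lambda Y$ with $\lambda=m^{(1+2\epsilon')/s}$, average over $Y$, and sum over clusters. For any fixed $N$, the terms of $V(l\lambda)$ that involve two different clusters total at most $Cm^{-N}|w|^2$ in modulus. By the Cauchy–Schwarz inequality,
$$
\frac1{4m}\le\sum_{\mathcal C}|S_{\mathcal C}(0)|^2\le C\sum_{l=1}^{n_0}V(l\lambda)+Cm^{-N}V(m^{4/s}).
$$
Choose $N\ge8\beta/s$, take expectations, and apply (14). For large $m$ this yields $\mathcal E^2\ge c\,m^{-1}\lambda^{-2\beta}$. The theorem follows on taking $2\beta\epsilon'/s<\epsilon$. ∎

### A.6 Proof of Theorem 4

We split time at a middle step and combine the two halves by the formula of Smolyak (1963). Chattopadhyay and Liao (2020) use a similar recursion for branching programs. Here, smoothing at the middle step is what makes the errors of the two halves multiply.

**Operators.** Fix $\tau$. For an interval $I$ of times and a finite signed measure $\nu$ on its inputs, put
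$$
\mathcal T_\nu\psi(x)=\int\psi(x_{\max I})\prod_{t\in I}\phi_t(x_t)\,\nu(\mathrm du),
$$
where the trajectory starts from $x_{\min I-1}=x$. Write $\mathcal T_I$ when $\nu$ is standard Gaussian, and let $\mathcal T_\emptyset$ be the identity. Product measures on adjacent intervals correspond to products of operators.

Let $W_I=\prod_{t\in I}\langle\tau_t\rangle^\beta$, and let the subscript $0$ denote the supremum norm. For finitely supported $\nu$ with total variation $\|\nu\|$, the chain rule and Assumption 3 give
$$
\|\mathcal T_\nu\|_{0\to0}\le\|\nu\|,\qquad\|\mathcal T_\nu\|_{\beta\to\beta}\le CW_I\|\nu\|,\qquad\|\mathcal T_{\{t\}}\|_{0\to\beta}\le L .
$$

**One step.** Let $q_n$ be the Gaussian-weighted trapezoidal rule on $\mathbb R^d$ with mesh $2^{-n/\beta}$, truncated at radius $C(n+1)$. It has bounded mass and at most $C(n+1)^d2^{nd/\beta}$ atoms. Applying the Euler–Maclaurin formula in each coordinate gives
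$$
\|\mathcal T_{q_n}-\mathcal T_{\{t\}}\|_{\beta\to0}\le CW_{\{t\}}2^{-n}.
$$

**Induction.** Write $\lesssim$ for an inequality up to a factor $C(n+1)^C$. We show that for $|I|<2^j$ and $n\ge0$, there is a measure $\nu_n$, independent of $G$ and $\tau$, with
$$
\#\operatorname{supp}\nu_n\lesssim2^{njd/\beta},\qquad\|\nu_n\|\lesssim1,\qquad\|\mathcal T_{\nu_n}-\mathcal T_I\|_{\beta\to0}\lesssim W_I2^{-n}. \tag{15}
$$
This is trivial when $I$ is empty, which includes the case $j=0$. Otherwise, split $I$ into consecutive parts $I',\{t\},I''$ with $|I'|,|I''|<2^{j-1}$.

Let $\nu'_a$ and $\nu''_b$ be the measures given by induction for $I'$ and $I''$. Put $\Delta'_a=\nu'_a-\nu'_{a-1}$ and $\Delta''_b=\nu''_b-\nu''_{b-1}$, with $\nu'_{-1}=\nu''_{-1}=0$. Then $\|\mathcal T_{\Delta'_a}\|_{\beta\to0}\le CW_{I'}(a+1)^C2^{-a}$ and $\sum_a\mathcal T_{\Delta'_a}=\mathcal T_{I'}$, and likewise for $I''$. Define
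$$
\nu_n=\sum_{a+b\le n}\Delta'_a\otimes q_n\otimes\Delta''_b .
$$
The first two bounds in (15) follow directly. For the third, write
$$
\mathcal T_I-\mathcal T_{\nu_n}=\sum_{a+b>n}\mathcal T_{\Delta'_a}\mathcal T_{\{t\}}\mathcal T_{\Delta''_b}+\sum_{a+b\le n}\mathcal T_{\Delta'_a}\big(\mathcal T_{\{t\}}-\mathcal T_{q_n}\big)\mathcal T_{\Delta''_b}.
$$
In the first sum, use the chain of norms $\beta\to0\to\beta\to0$. Each term is at most $CW_I(a+1)^C(b+1)^C2^{-a-b}$. In the second sum, use $\beta\to\beta\to0\to0$. Each term is $\lesssim W_I2^{-n}$. Summing proves (15).

Finally, take $I=\{1,\dots,T\}$ and $j=\lceil\log_2(T+1)\rceil$. Apply (15) to $\psi=1$ at $x=0$, square, and integrate against $\Lambda$. By (2), $\mathrm{MMD}_k(\mathbb P,\mathbb P^{m,w})\lesssim2^{-n}$. Choosing the largest $n$ for which the bound on the number of atoms is at most $m$ gives the stated rate. If there is no such $n$, a single input with weight one suffices after enlarging $C$. ∎
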